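# ON TVERBERG PARTITIONS FOR LOCALLY LIPSCHITZ INVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We prove two Tverberg theorems for coercive, locally Lipschitz invex functions of $n$ variables. Any $r(n+1)-1$ points in the extended image of such a vector-valued function can be divided into $r$ groups whose convex hulls all meet one set $f(u)+K$. Dually, any $r(n+1)-1$ coercive, locally Lipschitz objectives with invex convex combinations can be divided into $r$ groups with a common weakly efficient point. The integer $r$ need not be a prime power. For $n=2$ the number can be lowered to $3r-2$. The bounds are optimal for $n\le2$ and exceed Tverberg's number by $n-1$ otherwise. Tverberg theorems with the same bounds follow for Hadamard manifolds and for families of convex sets.

## 1. INTRODUCTION

Let $X=R^n$ and $Y=R^m$, and let $K\subset Y$ be a closed convex cone. Following Hanson [11] and Craven [9], a differentiable function $f:X\to Y$ is called invex if to any $x,u\in X$ there corresponds $\eta\in X$ with
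$$f(x)-f(u)-f'(u)\eta\in K. \tag{1}$$
Reiland [18] proposed four versions of (1) for locally Lipschitz functions. Yen and Sach [23] compared them with the property called *invex 0*. They also proved that the *extended image* $C=f(X)+K$ of a continuous invex 0 function is convex whenever it is closed.

That theorem makes no use of the number $n$ of variables. For convex functions, however, $n$ governs a whole combinatorial theory, a central result of which is Tverberg's theorem [21]: any $(r-1)(n+1)+1$ points of $R^n$ can be divided into $r$ groups whose convex hulls intersect. The convexity of $C$ yields such a statement only with $m$ in place of $n$, and $m$ may be arbitrarily large.

Nonlinear versions of Tverberg's theorem are usually obtained by equivariant topology. If $r$ is a prime power, the theorem extends to continuous maps from a simplex to $R^n$ [2, 17, 22]. Under the same restriction Karasev proved dual theorems for hyperplanes [12] and for convex sets [13]. Hyperplanes were later treated for all $r$ by Schnider and Soberón [20]. If $r$ is not a prime power and $n$ is large, the extension to continuous maps is false [6, 15, 17]. Blagojević, Frick and Ziegler [6] conjectured that the correct number of vertices is then $r(n+1)$. The preprint [10], which is not used here, concerns that upper bound.

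We show that for invex functions a smaller number suffices, whatever $r$ may be. Put
$$\nu(n,r)=r(n+1)-1\quad(n\ne2),\qquad \nu(2,r)=3r-2. \tag{2}$$
In Section 2 we prove a Tverberg theorem for $\nu(n,r)$ continuous vector fields on a cube, under a degree condition on the boundary. The proof combines Sarkaria's linearisation [19] with a higher-dimensional form of Bárány's nearest-point argument [1]. In Section 3 we apply it in two ways. Approximate solutions of (1) give a partition theorem for $\nu(n,r)$ points of the extended image of a coercive, locally Lipschitz, invex 0 function. Smoothed gradients give a partition theorem for $\nu(n,r)$ coercive, locally Lipschitz objectives whose convex combinations are invex.

As far as we know, for general $r$ the second theorem is new even for convex objectives, and so are its consequences for Hadamard manifolds and for Karasev's families of convex sets. We do not decide whether Tverberg's own number suffices when $n\ge3$.

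## 2. TVERBERG PARTITIONS DEPENDING ON A PARAMETER

By a *cube* we mean a set $B=[-R,R]^n$. The Brouwer degree at $0$ of a map $a:B\to R^n$ is written $\deg(a,B)$, and $co$ denotes the convex hull.

DEFINITION 1: An *$r$-partition* is a partition of $\{1,\dots,N\}$ into nonempty sets $I_1,\dots,I_r$. It is *central* for vectors $a_1,\dots,a_N$ if $0\in co\{a_i:i\in I_j\}$ for every $j$.

To obtain a central partition it is enough to find $r$ disjoint sets with this property, since the other indices can be added anywhere. The $N$-tuples that have a central $r$-partition form a closed set.

DEFINITION 2: Let $\Gamma$ be the set of nonnegative $N\times r$ matrices whose entries sum to $1$ and which have at most one nonzero entry in each row. It is a simplicial complex whose vertices are the matrix units $e_{ij}$. A linear map $L:R^{N\times r}\to R^d$ is *balanced* if $\sum_j Le_{ij}=0$ for every $i$.

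Recall that a pair $(Z,Z')$ is *$k$-connected* if every map of a ball of dimension at most $k$ into $Z$ that takes the boundary into $Z'$ is homotopic, relative to the boundary, to a map into $Z'$.

The next lemma is the main tool. For $N=d+1$ it amounts to Bárány's colourful Carathéodory theorem [1] for balanced maps. We organise his argument in the manner of piecewise linear Morse theory [3]; see [5] for the standard facts about order complexes. A related connectedness question is studied in [16].

LEMMA 1. *Let $L:R^{N\times r}\to R^d$ be balanced, where $1\le d<N$, and put $\Gamma_t=\{\lambda\in\Gamma:\|L\lambda\|<t\}$. If $0<\alpha<\beta$, then $(\Gamma_\beta,\Gamma_\alpha)$ is $(N-d-1)$-connected.*

PROOF: *Step 1.* For a nonempty face $\sigma$ put $\rho(\sigma)=\min_{\lambda\in\sigma}\|L\lambda\|$, and let $Q_t=\{\sigma:\rho(\sigma)<t\}$. Every face containing a member of $Q_t$ belongs to $Q_t$. For a family $Q$ of faces, let $\Delta(Q)$ be the subcomplex of the barycentric subdivision spanned by their barycentres. Let $O_t$ be the union of the relative interiors of the faces in $Q_t$. It contains both $\Gamma_t$ and $\Delta(Q_t)$, and we claim that both inclusions are homotopy equivalences.

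Let $\mu_\sigma(s)$ be the coordinates of $s\in\Gamma$ in the barycentric subdivision. Choose points $q_\sigma\in\sigma$ and put
$$g(s)=\sum_{\sigma\in Q_t}\mu_\sigma(s)q_\sigma\Big/\sum_{\sigma\in Q_t}\mu_\sigma(s),\qquad s\in O_t .$$
The segment from $s$ to $g(s)$ lies in the smallest face containing $s$. If the $q_\sigma$ are the barycentres, these segments give a deformation retraction of $O_t$ onto $\Delta(Q_t)$. If $q_\sigma$ minimises $\|L\cdot\|$ on $\sigma$, they deform $O_t$ into $\Gamma_t$, and by convexity of the norm they keep $\Gamma_t$ inside itself. This proves the claim. It is therefore enough to consider the pair $(\Delta(Q_\beta),\Delta(Q_\alpha))$.

*Step 2.* Decrease $\alpha$ and $\beta$ slightly and then perturb the vectors $v_{ij}=Le_{ij}$ by a sufficiently small amount. This leaves the finite families $Q_\alpha$ and $Q_\beta$ unchanged. In place of balancedness we may thus assume the following.

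(i) $\|r^{-1}\sum_jv_{ij}\|<\alpha$ for every $i$.

(ii) Any $d+1$ or fewer of the $v_{ij}$ are affinely independent.

(iii) The affine hulls of different nonempty sets of at most $d$ of the $v_{ij}$ have different distances from $0$.

Conditions (ii) and (iii) exclude only a proper algebraic set of perturbations.

*Step 3.* Let $t\in[\alpha,\beta)$ be a value of $\rho$. Put $Q=Q_t$ and $Q'=\{\sigma:\rho(\sigma)\le t\}$. There are finitely many such values, so it suffices to prove that $(\Delta(Q'),\Delta(Q))$ is $(N-d-1)$-connected.

Take a face $\sigma$ with $\rho(\sigma)=t$, and let $y$ be the point of $L(\sigma)$ nearest to $0$. Every vertex $e$ of $\sigma$ satisfies $\langle Le,y\rangle\ge t^2$. The vertices giving equality span a face $\tau$ with $y\in L(\tau)$. By (ii), $\tau$ has $|\tau|\le d$ vertices. The affine hull of $L(\tau)$ is at distance $t$ from $0$, so by (iii) the face $\tau$ is the same for every $\sigma\in Q'\setminus Q$.

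Let $M$ be the family of all faces containing $\tau$. Then $Q'\setminus Q\subset M\subset Q'$. A chain in $Q'$ that does not lie in $Q$ has its smallest member outside $Q$, and hence lies in $M$. Thus
$$\Delta(Q')=\Delta(Q)\cup\Delta(M),\qquad \Delta(Q)\cap\Delta(M)=\Delta(Q\cap M), \tag{3}$$
and $\Delta(M)$ is a cone.

Call a vertex $e$ *descending* if $\langle Le,y\rangle<t^2$. A face in $M$ belongs to $Q$ exactly when it has a descending vertex. By (i), every row contains a descending vertex.

From each face in $Q\cap M$ delete the vertices that are neither descending nor in $\tau$. This is an order-preserving retraction of $Q\cap M$ which sends each face to one of its subfaces. It is therefore a homotopy equivalence onto its image. That image is the face poset of the join of $p=N-|\tau|$ nonempty finite sets, namely the sets of descending vertices in the rows not used by $\tau$.

Such a join is contractible or homotopy equivalent to a wedge of $(p-1)$-spheres. By (3), up to homotopy $\Delta(Q')$ is obtained from $\Delta(Q)$ by attaching cells of dimension $p\ge N-d$. ☐

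LEMMA 2. *Let $P$ be a compact polyhedron of dimension $k\le N-d-1$, and let $L_x$ $(x\in P)$ be a continuous family of balanced maps into $R^d$, where $d\ge1$. Let $0<\alpha<\beta$, and let $s:P\to\Gamma$ be continuous with $\|L_xs(x)\|<\beta$ on $P$. Then there is a homotopy $h:P\times[0,1]\to\Gamma$ starting at $s$ such that*
$$\|L_xh(x,t)\|<\beta,\qquad \|L_xh(x,1)\|<\alpha\qquad(x\in P,\ 0\le t\le1).$$

PROOF: Choose $\beta_0>\max_x\|L_xs(x)\|$ and $\delta>0$ with $\beta_0+(2k+2)\delta\le\beta$ and $(2k+2)\delta\le\alpha$. Triangulate $P$ so finely that $\|L_x\lambda-L_y\lambda\|\le\delta$ whenever $\lambda\in\Gamma$ and $x,y$ lie in one simplex. By induction on $q$ we construct $h$ over the $q$-skeleton so that
$$\|L_xh(x,t)\|<\beta_0+(2q+2)\delta,\qquad \|L_xh(x,1)\|<(2q+2)\delta. \tag{4}$$

Let $S$ be a $q$-simplex and fix $y\in S$. The map $h$ is already defined on the $q$-ball $(S\times\{0\})\cup(\partial S\times[0,1])$, where $\|L_yh\|<\beta_0+(2q+1)\delta$. On the boundary $\partial S\times\{1\}$ of this ball we have $\|L_yh\|<(2q+1)\delta$.

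Lemma 1, applied to $L_y$, extends $h$ to $S\times[0,1]$ so that the first bound holds everywhere and the second holds on $S\times\{1\}$. Replacing $L_y$ by $L_x$ gives (4). ☐

**THEOREM 1.** *Let $n,r\ge1$ and $N\ge\nu(n,r)$. Let $a_1,\dots,a_N$ be continuous maps from a cube $B\subset R^n$ to $R^n$ such that*
$$0\notin co\{a_1(u),\dots,a_N(u)\}\quad(u\in\partial B),\qquad \deg(a_1,B)\ne0. \tag{5}$$
*Then for some $u\in B$ the vectors $a_1(u),\dots,a_N(u)$ have a central $r$-partition.*

PROOF: For $r=1$ take a zero of $a_1$. From now on let $r\ge2$.

*The case $N\ge r(n+1)-1$.* For $u\in B$ and $\lambda\in R^{N\times r}$ put
$$z_j=\sum_i\lambda_{ij}\,(a_i(u),1)\in R^{n+1},\qquad \bar z=r^{-1}\sum_jz_j,\qquad L_u\lambda=(z_1-\bar z,\dots,z_r-\bar z).$$
The maps $L_u$ are balanced and take values in a fixed space of dimension $d=(r-1)(n+1)$. Note that $N-d-1\ge n-1$. Hence Lemma 2 applies to $P=[-R,R]^{n-1}$, where $B=P\times[-R,R]$.

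Fix $\varepsilon>0$. Choose $-R=t_0<\dots<t_p=R$ so that, for $x\in P$ and $\lambda\in\Gamma$, the vector $L_{(x,t)}\lambda$ varies by less than $\varepsilon$ as $t$ runs through any $[t_l,t_{l+1}]$. Lemma 2, applied to a constant map with a large $\beta$, gives $s_0:P\to\Gamma$ with $\|L_{(x,t_0)}s_0(x)\|<\varepsilon$.

Suppose that $s_l$ satisfies $\|L_{(x,t_l)}s_l(x)\|<\varepsilon$. Keep $s_l$ fixed while $t$ moves from $t_l$ to $t_{l+1}$; the norm stays below $2\varepsilon$. Then keep $t=t_{l+1}$ fixed and use Lemma 2 to deform $s_l$, with norm below $2\varepsilon$, into a map $s_{l+1}$ with norm below $\varepsilon$.

Concatenating these steps and rescaling the parameter, we obtain a continuous nondecreasing surjection $\theta:[-R,R]\to[-R,R]$ and a continuous map $\Lambda:B\to\Gamma$ such that
$$\|L_{\pi(v)}\Lambda(v)\|<2\varepsilon\quad(v\in B),\qquad\text{where }\pi(x,t)=(x,\theta(t)).$$
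Put $c(v)=\sum_{i,j}\Lambda_{ij}(v)\,a_i(\pi(v))$. The map $\pi$, and the linear homotopy joining it to the identity, take $\partial B$ into $\partial B$. By (5), $c$ is homotopic on $\partial B$, without zeros, first to $a_1\circ\pi$ and then to $a_1$. Hence $c$ has a zero.

Letting $\varepsilon\to0$ and using compactness, we find $u\in B$ and $\lambda\in\Gamma$ with $L_u\lambda=0$ and $\sum_{i,j}\lambda_{ij}a_i(u)=0$. The vectors $z_j$ are then equal and have sum $(0,1)$, so each of them is $(0,1/r)$. The sets $\{i:\lambda_{ij}>0\}$ are disjoint and give a central partition.

*The case $n=2$, $N=3r-2$.* Suppose that the conclusion fails. This assumption and (5) survive small uniform perturbations. By smoothing and Sard's theorem, we may therefore assume that no two of the $a_i$ have a common zero.

Call a unit vector $\xi$ *shallow at $u$* if $\langle\xi,a_i(u)\rangle\ge0$ for at most $r-1$ indices. This is an open condition on $u$, so the set $\Omega$ of points having no shallow vector is compact. The convex hull of the vectors shallow at $u$ does not contain $0$. Otherwise at most three of the corresponding closed half-planes would cover the plane, giving $N\le3(r-1)$.

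A partition of unity now gives a continuous nonvanishing field $\xi(u)$ on $B\setminus\Omega$ with values in these convex hulls. Any two such fields are linearly homotopic without zeros. On $\partial B$, by (5), there is a continuous unit field having negative scalar product with every $a_i$. Thus $\Omega\cap\partial B=\emptyset$, and the winding number of $\xi$ along $\partial B$ is $\deg(-a_1,B)=\deg(a_1,B)\neq0$.

We use an observation of Birch [4]. If every closed half-plane bounded by a line through $0$ contains at least $s$ of $3s$ nonzero vectors, then these vectors have a central $s$-partition. Indeed, number them by angle and take the triples $\{l,l+s,l+2s\}$; consecutive members of a triple are at an angle of at most $\pi$.

The least number of vectors in such a half-plane is attained for a boundary line containing none of the nonzero ones. Removing a zero vector, or a pair of oppositely directed vectors, therefore lowers this number by one. It follows that at a point of $\Omega$ no $a_i$ vanishes and there are no two disjoint oppositely directed pairs. In either case Birch's observation, applied to the remaining $3(r-1)$ or $3(r-2)$ vectors, would complete a central $r$-partition.

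Near $\Omega$, list the arguments of the $a_i$ as a nondecreasing sequence $(\theta_l)_{l\in Z}$ with $\theta_{l+N}=\theta_l+2\pi$. Locally the $\theta_l$ can be taken continuous in $u$. A point lies outside $\Omega$ exactly when
$$\theta_{l+r}-\theta_l>\pi \tag{6}$$
for some $l$, and then the direction $\psi=(\theta_l+\theta_{l+r})/2$ is shallow.

Sufficiently near $\Omega$, inequality (6) holds for at most one $l$ modulo $N$. For suppose that it holds for two such indices $l,l'$ along a sequence converging to a point of $\Omega$. In the limit $\{l,l+r\}$ and $\{l',l'+r\}$ are oppositely directed pairs, so they overlap modulo $N$. We may assume that $l'=l+r$. Along the sequence we then have $\theta_{l+2r}-\theta_l>2\pi$, which is impossible because $2r\le N$.

Take a compact polygonal neighbourhood $U\subset \operatorname{int}B$ of $\Omega$ within this region. On $\partial U$ the direction $\psi$ is continuous and shallow. Its total winding number along $\partial U$ therefore equals that of $\xi$ along $\partial B$, and is not zero. The expression $\theta_{l+1}+\dots+\theta_{l+N}-N\psi$ is a well-defined continuous real function on $\partial U$. So the product $a_1\cdots a_N$, formed in the complex plane, has $N$ times the winding number of $\psi$. This product has no zero in $U$, a contradiction. ☐

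## 3. TVERBERG PARTITIONS FOR INVEX FUNCTIONS

Let $f:X\to Y$ be locally Lipschitz. We write $f_w=\langle w,f\rangle$, and $K^+=\{w:\langle w,y\rangle\ge0\text{ for all }y\in K\}$. Clarke's generalised Jacobian $Jf$ is upper semicontinuous with nonempty compact convex values, and
$$\partial f_w(u)=\{A^Tw:A\in Jf(u)\},\qquad f_w^o(u;\eta)=\max_{A\in Jf(u)}\langle w,A\eta\rangle; \tag{7}$$
see [8, Proposition 2.6.2 and Theorem 2.6.6]. By [23, formula (10)], the Aubin–Ekeland derivative of $f(\cdot)+K$ at $(u,f(u))$ is the set-valued map
$$D_u(\eta)=\{y\in Y:\langle w,y\rangle\ge f_w^o(u;\eta)\text{ for all }w\in K^+\}. \tag{8}$$

DEFINITION 3: [23] The function $f$ is *invex 0* if $f(x)-f(u)\in\overline{D_u(X)}$ for all $x,u\in X$.

This class contains Reiland's $K$-invex and restricted $K$-invex functions [23, Theorem 1], and in particular the $C^1$ functions satisfying (1).

DEFINITION 4: The function $f$ is *$K$-coercive* if $F(x):=\operatorname{dist}(f(x),-K)\to\infty$ as $\|x\|\to\infty$.

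For $K=R^m_+$ this means that $\max_if_i(x)\to+\infty$. In general $F=\max_{w\in W}f_w$, where $W$ is the intersection of $K^+$ with the closed unit ball.

The degree computation in the next lemma is Krasnosel'skii's method of translation along trajectories [14].

LEMMA 3. *Let $f$ be locally Lipschitz, $K$-coercive and invex 0. Given $x\in X$ and $0<\varepsilon\le1$, there is a smooth field $\eta:X\to X$ such that*
$$\langle w,A\eta(u)\rangle<\langle w,f(x)-f(u)\rangle+\varepsilon\qquad(u\in X,\ w\in W,\ A\in Jf(u)). \tag{9}$$
*Moreover, $\deg(-\eta,B)=1$ for every cube $B$ whose interior contains $\{F\le F(x)+2\}$.*

PROOF: Fix $u$. Some set $D_u(\eta)$ contains a point at distance less than $\varepsilon$ from $f(x)-f(u)$. By (7) and (8), this vector $\eta$ satisfies (9) at $u$. By compactness and upper semicontinuity it does so in a neighbourhood of $u$. Condition (9) is convex in $\eta$, so a partition of unity gives the required field.

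Let $\Phi_t$ be the flow of $\eta$. For $w\in W$ and almost all $t$, (7) and (9) give
$$\frac{d}{dt}f_w(\Phi_tu)\le f_w(x)+\varepsilon-f_w(\Phi_tu).$$
Integrating and maximising over $w$, we obtain
$$F(\Phi_tu)\le e^{-t}F(u)+(1-e^{-t})(F(x)+1). \tag{10}$$
In particular, trajectories exist for all $t\ge0$.

On $\partial B$ we have $F>F(x)+2$. Hence (10) shows that $\Phi_tu\ne u$ for $u\in\partial B$ and $t>0$, so that also $\eta(u)\ne0$. It shows further that $\Phi_T(\partial B)\subset\operatorname{int}B$ for large $T$.

The fields $(u-\Phi_tu)/t$, $0<t\le T$, join $-\eta$ to a positive multiple of $u-\Phi_Tu$. The fields $u-s\Phi_Tu$, $0\le s\le1$, join the latter to the identity. None of them vanishes on $\partial B$. ☐

**THEOREM 2.** *Let $K\subset R^m$ be a closed convex cone, and let $f:R^n\to R^m$ be locally Lipschitz, $K$-coercive and invex 0. Let $r\ge1$, $N\ge\nu(n,r)$ and $y_1,\dots,y_N\in f(X)+K$. Then there are a point $u\in X$ and an $r$-partition $I_1,\dots,I_r$ such that*
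$$(f(u)+K)\cap co\{y_i:i\in I_j\}\ne\emptyset\qquad(j=1,\dots,r).$$

PROOF: Choose $x_i$ with $y_i\in f(x_i)+K$. Take a cube $B$ whose interior contains $\{F\le\max_iF(x_i)+2\}$. For $0<\varepsilon\le1$ let $\eta_i$ be the field given by Lemma 3 for $x_i$.

Suppose that $\sum_i\mu_i\eta_i(u)=0$ for a probability vector $\mu$. Averaging (9), with one fixed $A\in Jf(u)$, gives
$$\langle w,f(u)\rangle\le\Big\langle w,\sum_i\mu_if(x_i)\Big\rangle+\varepsilon\qquad(w\in W). \tag{11}$$
Then $F(u)\le\max_iF(x_i)+1$, so $u\notin\partial B$. Thus the fields $a_i=-\eta_i$ satisfy (5).

By Theorem 1 there are $u\in B$, an $r$-partition, and probability vectors $\mu^j$ supported on its sets $I_j$, each of which satisfies (11). Let $\varepsilon\to0$ along a sequence for which the partition is constant and $u$ and the $\mu^j$ converge. In the limit (11) holds with $\varepsilon=0$. This means that $\sum_i\mu^j_if(x_i)\in f(u)+K$, and hence $\sum_i\mu_i^jy_i\in f(u)+K$. ☐

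In the dual theorem the objectives, rather than the points, are divided into groups. A real-valued locally Lipschitz function $\varphi$ is called *invex* if $0\in\partial\varphi(u)$ implies that $u$ is a global minimum point.

**THEOREM 3.** *Let $r\ge1$ and $N\ge\nu(n,r)$. Let $\varphi_1,\dots,\varphi_N:R^n\to R$ be locally Lipschitz functions, each tending to $+\infty$ at infinity, all of whose convex combinations are invex. Then there are a point $u$ and an $r$-partition $I_1,\dots,I_r$ such that, for every $j$, the point $u$ minimises some convex combination of the functions $\varphi_i$, $i\in I_j$. In particular, $u$ is weakly efficient for each of the $r$ groups.*

PROOF: The function $\varphi_1$ is invex 0 for $K=R_+$. Indeed, $D_u(X)=R$ if $0\notin\partial\varphi_1(u)$, and otherwise $\varphi_1(x)-\varphi_1(u)\in R_+=D_u(0)$. Apply Lemma 3 to $\varphi_1$ with $x=0$ and $\varepsilon=1$. For every sufficiently large cube $B$, the resulting field satisfies
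$$\deg(-\eta,B)=1,\qquad \varphi_1^o(u;\eta(u))<-1\quad(u\in\partial B). \tag{12}$$

Every minimum point of a convex combination of the $\varphi_i$ lies in the compact set $\{\min_i\varphi_i\le\max_i\varphi_i(0)\}$. Choose $B$ so large that its interior also contains this set. Put $\varphi=(\varphi_1,\dots,\varphi_N)$. By (7) and invexity,
$$A^T\mu\ne0\quad\text{for }u\in\partial B,\ A\in J\varphi(u)\text{ and every probability vector }\mu. \tag{13}$$

Let $\varphi^\delta$ be the convolution of $\varphi$ with a nonnegative mollifier of radius $\delta$. Its derivative is an average of nearby derivatives of $\varphi$. Hence, if $\delta\to0$ and $u_\delta\to u$, the matrices $(\varphi^\delta)'(u_\delta)$ are bounded and their cluster points belong to $J\varphi(u)$.

It follows from (12), (13) and compactness that, for small $\delta$, the fields $a_i=\nabla\varphi_i^\delta$ satisfy
$$0\notin co\{a_1(u),\dots,a_N(u)\},\qquad\langle a_1(u),\eta(u)\rangle<0\qquad(u\in\partial B).$$
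The second relation gives $\deg(a_1,B)=\deg(-\eta,B)=1$.

Apply Theorem 1 and let $\delta\to0$ along a subsequence. We obtain $u\in B$, a matrix $A\in J\varphi(u)$, an $r$-partition, and probability vectors $\mu^j$ supported on $I_j$ with $A^T\mu^j=0$. By (7), $0\in\partial(\sum_i\mu_i^j\varphi_i)(u)$ for every $j$. Invexity completes the proof. ☐

REMARK 1. The invexity hypothesis of Theorem 3 holds for $\varphi_i=f_{w_i}$ whenever $f$ is locally Lipschitz and invex 0 and $w_i\in K^+$. Indeed, if $w\in K^+$ and $0\in\partial f_w(u)$, then (8) shows that $\langle w,\cdot\rangle\ge0$ on $\overline{D_u(X)}$, and hence $f_w(x)\ge f_w(u)$ for all $x$.

The following examples concern the size of $\nu(n,r)$ and the role of coercivity.

EXAMPLE 1. Take $Y=X$, $K=\{0\}$ and $f(x)=x$ in Theorem 2, or $\varphi_i(x)=\|x-p_i\|^2$ in Theorem 3. In both cases the conclusion is that of Tverberg's theorem, which fails for $(r-1)(n+1)$ points in sufficiently general position. Thus $\nu(n,r)$ is optimal for $n\le2$.

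For $n\ge3$ our theorems divide $N\ge n$ objects into $\lfloor (N+1)/(n+1)\rfloor$ groups, while no general theorem can give more than $\lceil N/(n+1)\rceil$. These numbers differ by at most one. They coincide if $n+1$ divides $N$ or $N+1$.

EXAMPLE 2. Coercivity cannot be omitted from Theorem 2. Let $K=R^N_+$, let $e_1,\dots,e_N$ be the unit vectors, and let $e$ be their sum. Take a Lipschitz curve $G:R\to R^N$ whose image is the union of the segments $[0,-e_i]$, and put
$$f(z,s)=G(z)+\exp(s)\,e .$$
The vectors $\eta=(0,-T)$ with $T$ large show that $f$ is invex 0. The points $y_i=-e_i+e/(2N)$ belong to its image.

Every point of $co\{y_i:i\in I\}$ has a negative coordinate with index in $I$, whereas a value of $f$ has at most one negative coordinate. So the conclusion of Theorem 2 fails for $n=r=2$, however large $N$ is.

We finish with two consequences whose statements do not mention invexity.

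COROLLARY 1. *In a complete, simply connected, $n$-dimensional Riemannian manifold of nonpositive sectional curvature, any $\nu(n,r)$ points can be divided into $r$ groups having a common weighted centre of mass. In particular, the closed convex hulls of the groups intersect.*

PROOF: The manifold is diffeomorphic to $R^n$. The functions $\varphi_i=\operatorname{dist}(\cdot,p_i)^2$ are smooth and tend to infinity. Their convex combinations are geodesically convex, and hence invex. Apply Theorem 3.

The minimum point of $\sum_{i\in I}\mu_i\varphi_i$ is by definition a weighted centre of mass of the $p_i$, $i\in I$. It lies in their closed convex hull, since otherwise its projection onto that hull would be strictly closer to each of them [7, Proposition II.2.4]. ☐

Karasev [13] obtained the conclusion of the next corollary under the assumption that $r$ is a prime power.

COROLLARY 2. *Let $G_1,\dots,G_N\subset R^n$ be compact convex sets, any $n$ or fewer of which have a common point, and let $N\ge\nu(n,r)$. Then there are a point $u$ and $r$ disjoint subfamilies, each of one of the following two kinds:*

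(a) *a single set containing $u$;*

(b) *$n+1$ sets with empty intersection, such that $u$ lies in a bounded component of the complement of their union.*

PROOF: Apply Theorem 3 to the convex functions $\varphi_i=\operatorname{dist}(\cdot,G_i)^2$. Let $u+b_i$ be the point of $G_i$ nearest to $u$, so that $\nabla\varphi_i(u)=-2b_i$. In each group choose a minimal set $I$ with $\sum_{i\in I}\mu_ib_i=0$ for some $\mu_i>0$. The vectors $b_i$, $i\in I$, are affinely independent. If one of them is zero, we are in case (a).

Otherwise $G_i\subset\{x:\langle b_i,x-u\rangle>0\}$ for $i\in I$. These half-spaces have no common point, so $|I|=n+1$ and the $b_i$ span $R^n$. For $l\in I$ choose $q_l\in\bigcap_{i\in I\setminus\{l\}}G_i$.

Any vector $\xi$ can be written as $\sum_{i\in I} c_ib_i$. By subtracting a multiple of $\sum\mu_ib_i$, we can arrange that all $c_i\le0$ and some $c_l=0$. Then $\langle\xi,q_l-u\rangle\le0$. Hence $u$ cannot be strictly separated from $co\{q_l:l\in I\}$, and so belongs to it.

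The boundary of this polytope is covered by the sets $co\{q_l:l\ne i\}\subset G_i$, none of which contains $u$. This gives (b). ☐

For $n\ge3$ a gap of $n-1$ remains between our bound and Example 1.

**Question.** Do Theorems 2 and 3 hold with $N=(r-1)(n+1)+1$ when $n\ge3$ and $r$ is not a prime power?
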